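# A SHORT PROOF OF THE BEN-TAL–BENDSØE THEOREM ON OPTIMAL TRUSS TOPOLOGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal and Bendsøe showed that the nonconvex problem of finding the stiffest truss, with prescribed total volume and bounded bar volumes, is equivalent to an unconstrained convex problem in the displacements and one scalar. Their theorem assumes positive semidefinite bar matrices, a rigid ground structure, and a total volume strictly between the sums of the bounds. This paper proves it, together with the equality of the optimal values up to sign and the existence of solutions and multipliers, by elementary calculus. The truss is placed on weak springs, the stiffest design is chosen, and the springs are removed. No minimax theorem, duality theorem, multiplier rule, or subgradient is used. A small change in the argument covers every feasible problem with positive semidefinite bar matrices and finite nonnegative bounds.

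**Key words.** truss topology design, minimum compliance, optimality criteria

**AMS subject classifications.** 74P05, 90C25, 90C46

**1. Introduction.** It is a classical principle of structural design that material should be moved to the places where it stores the most energy. A structure in which no such move is possible is the stiffest one; see Prager and Taylor [10]. When the stiffness is bounded away from zero, the existence of such a structure is also classical; see Céa and Malanowski [6] for a continuous model. Topology design is harder because bars may vanish. The optimal stiffness matrix is then often singular, and the design determines neither the displacements nor the energies of the absent bars.

Consider a ground structure with $m$ potential bars and $n$ degrees of freedom, carrying a load $f\in\mathbb R^n$. Bar $i$ has volume $t_i$ and stiffness matrix $t_iA_i$. The stiffness matrix of the truss, and the energy per unit volume of bar $i$ under a displacement $x$, are

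$$A(t)=\sum_{i=1}^m t_iA_i,\qquad e_i(x)=\tfrac12x^TA_ix.$$

For a total volume $v$ and bounds $L_i$, $U_i$, the admissible designs form the compact set

$$T=\Big\{t\in\mathbb R^m:\ \sum_{i=1}^m t_i=v,\quad L_i\le t_i\le U_i\ \text{ for all } i\Big\}.$$

The task is to minimize the compliance over all admissible designs and their equilibrium displacements. The main theorem of Ben-Tal and Bendsøe [4, Theorem 4, with Theorems 1–3] replaces this task by a convex problem in $n+1$ variables, whose multipliers are optimal bar volumes. Related formulations are developed in [2].

The proof in [4] has four ingredients. A minimax theorem and Lagrange duality relate the optimal values, a level set estimate gives existence, and the subdifferential rules for sums and maxima supply the multipliers. The later proof of Brune and Kočvara [5, §2] also exchanges a minimum and a maximum, and then applies duality under Slater's condition. Kanno [9, §2.3] uses the minimax theorem for a variant with contact and without upper bounds. The argument of [4] can be shortened by combining its Theorems 2 and 3 with weak duality, but this still requires an existence proof followed by a general multiplier theorem. Here one construction gives the design, the displacement, and the optimality conditions together.

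**2. Summary of results.** Section 3 proves Theorems 1–4 of [4] under the assumptions of that paper. Completing a square shows that a truss in equilibrium is optimal if its bar volumes obey a threshold rule (Lemma 1), so only the existence of such a truss is in question. Replace $A(t)$ by $A(t)+\epsilon I$, which attaches a weak spring to every degree of freedom. The stiffest design then obeys the rule, since otherwise a transfer of volume between two bars would improve it. The key observation is that *the rule itself bounds the displacement, independently of $\epsilon$*. We may therefore let $\epsilon\to0$ (Theorem 1), and all the assertions follow (Theorem 2). Section 4 treats free design variables and an example, and §5 weakens the assumptions. Neither is needed for §3. The algorithms of [4] are not discussed.

The individual devices are known. Lemma 1 is weak duality, in the form of the energy argument of [10]. The transfer of volume is the usual proof of Gibbs's lemma in resource allocation [7]. The derivative of the compliance, and the use of a fixed positive design to bound displacements, both occur in [4]. Approximation of singular problems by regular ones is common in topology design [1], [8]. It also occurs in the design of experiments, where Atwood [3] obtains an equivalence theorem for singular optima from a sequence of designs. The contribution of this paper is to combine these devices into a complete proof that needs no theorem of convex analysis.

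**3. Equivalence of the mixed and displacement-based formulations.** The two problems to be compared are the following.

PROBLEM $(P1)$.

$$\min_{x\in\mathbb R^n,\ t\in T}\ \big\{\tfrac12f^Tx:\ A(t)x=f\big\}.$$

PROBLEM $(P2)$.

$$\min_{x\in\mathbb R^n,\ \lambda\in\mathbb R}\Big\{F(x,\lambda):=\lambda v-f^Tx+\sum_{i=1}^m\max\{(e_i(x)-\lambda)U_i,\ (e_i(x)-\lambda)L_i\}\Big\}.$$

We adopt the assumptions of [4], except for $f\ne0$, which is not needed:

(A1) $0\le L_i<U_i\le v$ for all $i$;

(A2) $\sum L_i<v<\sum U_i$;

(A3) each $A_i$ is symmetric and positive semidefinite;

(A4) $A(t)$ is positive definite whenever all $t_i>0$.

A design $t\in T$ obeys the *threshold rule* at $(x,\lambda)$ if, for every $i$,

$$t_i=L_i\ \text{ when } e_i(x)<\lambda,\qquad t_i=U_i\ \text{ when } e_i(x)>\lambda.\tag{3.1}$$

If in addition $A(t)x=f$, then $t$ is called a *multiplier vector* for $(x,\lambda)$. These are exactly the conditions (3.13)–(3.17) of [4].

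LEMMA 1. *Assume* (A1) *and* (A3), *and let $t\in T$, $x\in\mathbb R^n$, $\lambda\in\mathbb R$. Then*

$$F(x,\lambda)\ge\tfrac12x^TA(t)x-f^Tx,\tag{3.2}$$

*with equality if and only if* (3.1) *holds. If moreover $A(t)y=f$, then*

$$F(x,\lambda)\ge-\tfrac12f^Ty,\tag{3.3}$$

*with equality if and only if $t$ is a multiplier vector for $(x,\lambda)$.*

*Proof.* The $i$th maximum in $F$ is at least $(e_i(x)-\lambda)t_i$, with equality exactly when (3.1) holds for bar $i$. On summing, the terms in $\lambda$ cancel because $\sum t_i=v$. This proves the first assertion. If $A(t)y=f$, the right side of (3.2) equals

$$\tfrac12(x-y)^TA(t)(x-y)-\tfrac12f^Ty.$$

Since $A(t)$ is positive semidefinite, the first term is nonnegative, and it vanishes exactly when $A(t)x=A(t)y=f$. □

We now construct a case of equality.

THEOREM 1. *Under* (A1)–(A4), *some pair $(x,\lambda)$ has a multiplier vector.*

*Proof.* By (A1) and (A2), $T$ contains a design $t^0=L+\theta(U-L)$ with $0<\theta<1$, and all its entries are positive. By (A4), the least eigenvalue $\mu$ of $A(t^0)$ is positive.

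Fix $\epsilon>0$. The function

$$c(t)=\tfrac12f^T(A(t)+\epsilon I)^{-1}f$$

is smooth near the compact set $T$. Let $t$ minimize it on $T$, and define $x$ by

$$A(t)x+\epsilon x=f.\tag{3.4}$$

The formula $(K^{-1})'=-K^{-1}K'K^{-1}$ gives $\partial c/\partial t_i=-e_i(x)$ at $t$.

By (A2), some bars are below their upper bounds. Among these choose a bar $k$ with the largest $e_k(x)$, and put $\lambda=e_k(x)$. Then $e_i(x)>\lambda$ implies $t_i=U_i$. Also, $e_i(x)<\lambda$ implies $t_i=L_i$. Otherwise a small transfer of volume from bar $i$ to bar $k$ would be admissible, and would change $c$ at the rate $e_i(x)-\lambda<0$. Thus (3.1) holds.

Consequently (3.2) is an equality for $t$. Comparing it with (3.2) for $t^0$, and then using (3.4), we obtain

$$\mu\|x\|^2\le x^TA(t^0)x\le x^TA(t)x\le f^Tx.\tag{3.5}$$

Hence $\|x\|\le\|f\|/\mu$. So $x$, $\lambda=e_k(x)$, and $t\in T$ are bounded independently of $\epsilon$, and they converge along some sequence $\epsilon\to0$. In the limit, $t\in T$ and (3.4) becomes $A(t)x=f$. The rule (3.1) persists, because a strict inequality between $e_i(x)$ and $\lambda$ at the limit holds for all late terms of the sequence. □

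This is all that the theorem of Ben-Tal and Bendsøe requires.

THEOREM 2. *Assume* (A1)–(A4).

(i) *Both problems have optimal solutions, and $\min(P1)=-\min(P2)$.*

(ii) *A pair $(x,\lambda)$ solves $(P2)$ if and only if it has a multiplier vector.*

(iii) *If $(x,\lambda)$ solves $(P2)$ and $t$ is any multiplier vector for it, then $(x,t)$ is a global solution of $(P1)$.*

(iv) *If $(y,t)$ solves $(P1)$, then $t$ is a multiplier vector for every solution of $(P2)$.*

*Proof.* By (3.3), no value of $-F$ exceeds any feasible value of $(P1)$. If $t$ is a multiplier vector for $(x,\lambda)$, then $(x,t)$ is feasible, and Lemma 1 with $y=x$ gives $-F(x,\lambda)=\frac12f^Tx$. Hence $(x,t)$ and $(x,\lambda)$ are both globally optimal. This proves (iii) and the "if" part of (ii). Together with Theorem 1, it proves (i).

Now let $(y,t)$ and $(x,\lambda)$ be any solutions of $(P1)$ and $(P2)$. By (i), equality holds in (3.3), so $t$ is a multiplier vector for $(x,\lambda)$. This proves (iv) and, since $(P1)$ has a solution, the rest of (ii). □

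Part (i) contains Theorems 1 and 2 of [4], and parts (ii) and (iii) are its Theorems 3 and 4. Part (iv) adds that a single solution of $(P2)$ yields all the optimal designs.

**4. Free design variables.** Assume (A3) and (A4), and let $m\ge2$, $v>0$, $L_i=0$, and $U_i=v$. Given $x$, apply (3.2) to the design that puts all the volume into a bar with the largest $e_i(x)$. This gives

$$F(x,\lambda)\ge\max_i\big\{\tfrac v2x^TA_ix-f^Tx\big\},$$

with equality at $\lambda=\max_ie_i(x)$. Thus $(P2)$ reduces to minimizing the right side over $x$, which is the problem $(P2)_s$ of [4].

A small example shows what the springs accomplish. Take $m=n=2$, $v=1$, $f=(1,0)^T$, $A_1=\operatorname{diag}(1,0)$, and $A_2=\operatorname{diag}(0,1)$. The solutions of $(P1)$ are $t=(1,0)$, $x=(1,\eta)^T$, with $\eta$ arbitrary. The rule (3.1) holds precisely when $\eta^2/2\le\lambda\le1/2$. So for $|\eta|>1$ an optimal truss in equilibrium has no threshold at all, and its displacement must be chosen with some care. The springs make this choice: they give $x=(1/(1+\epsilon),0)^T$, and hence $\eta=0$.

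**5. Degenerate ground structures.** The method does not depend on rigidity of the ground structure or on slack in the bounds.

THEOREM 3. *Assume* (A3) *and $0\le L_i\le U_i<\infty$ for all $i$. If $(P1)$ is feasible, then the conclusions of Theorems* 1 *and* 2 *hold.*

*Proof.* The proof of Lemma 1 and the deduction of Theorem 2 apply unchanged. The proof of Theorem 1 needs two adjustments.

First, if no bar is below its upper bound, take $\lambda=0$. Then (3.1) holds because $t=U$ and all $e_i(x)\ge0$.

Second, by averaging finitely many designs, choose $t^0\in T$ that is positive in every coordinate in which some member of $T$ is positive. By (A3), the kernel of $A(t)$, for $t\in T$, is the intersection of the kernels of those $A_i$ with $t_i>0$. It therefore contains the kernel of $A(t^0)$. Taking orthogonal complements, we see that the range of $A(t)$ lies in the range $W$ of $A(t^0)$. Feasibility gives $f\in W$, and (3.4) then gives $x\in W$. Choose $\mu>0$ such that $z^TA(t^0)z\ge\mu\|z\|^2$ for all $z\in W$. With this $\mu$, the estimate (3.5) and the passage to the limit hold as before. □
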